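# The Cost of the Markov Property for Policy Gradient Algorithms on Two-arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-arm Bernoulli bandit algorithms whose only memory is the probability of playing each arm. After a reward this probability is updated by a fixed order-preserving map, and otherwise it is unchanged. The class includes SAMBA and softmax policy gradient with moderate step sizes. We prove that every consistent algorithm in the class has super-logarithmic regret on every instance with distinct means. We also determine how regret on easy instances limits regret on hard ones: regret $O(T^b)$ on the easiest instances forces worst-case regret of order $T^{1/(1+b)}$, and a variant of SAMBA attains this trade-off. If the update map is drawn at random in each round, then logarithmic regret on all instances becomes possible, although the trade-off survives up to a logarithm.

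## 1. Introduction.

A bandit algorithm repeatedly chooses between arms with unknown mean rewards. Its regret is the expected reward that it loses by not always playing the best arm. The standard algorithms keep a clock or count their plays. With this information one algorithm can have regret $O(\log T)$ on each fixed instance and $O(\sqrt T)$ uniformly over instances [14].

Denisov and Walton [5] proposed an algorithm that keeps neither. Their policy gradient method, SAMBA, stores only its sampling distribution, which evolves as a time-homogeneous Markov chain. It has logarithmic regret when its learning rate is small compared with the gap between the arms. For an unknown gap they let the rate depend on the state, and obtain regret $\log T$ times a factor that grows arbitrarily slowly. They leave open whether policy gradient methods can remove this factor.

We ask what the Markov design itself costs. *What regret is possible when the policy is the only memory?* The question needs some regularity, since the digits of a real number can record a whole history. We keep two features of SAMBA: a zero reward causes no update, and updates preserve the order of states. We call such algorithms *monotone rules*. They need not be continuous, symmetric or unbiased, and their steps need not be small.

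We answer the question for two arms. The slowly growing factor cannot be removed: a consistent monotone rule does not have logarithmic regret on even one instance with distinct means. This follows from a finite-time lower bound, which we match with a variant of SAMBA. The same bounds give the exact trade-off between instance-wise and worst-case regret. For example, regret $O(\log^2T)$ on each instance forces worst-case regret of order $T/\log^2T$. Finally, drawing a new monotone rule independently in each round can give logarithmic regret on all instances, although no single monotone rule does.

### 1.1 Further Literature.

Lai and Robbins [9] proved that consistent algorithms, those with regret $o(T^b)$ for all $b>0$ on all instances, need regret of order $\log T$. Ashutosh et al. [1] show that super-logarithmic regret is necessary when the reward tails are unknown. Our rewards are Bernoulli, and the obstruction is memory.

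The closest lower bounds concern particular algorithms. For two-arm softmax policy gradient, Baudry et al. [3] find a learning rate of the order of the gap above which regret can be polynomial. This happens even though the algorithm converges almost surely for every constant rate [13]. Lattimore [11, 12] gives a lower bound for a many-arm diffusion model, and upper bounds for rates tuned to the gap and horizon. Lamberton, Pagès and Tarrès [10] study when the linear reward-inaction scheme converges to the wrong arm. Our lower bound holds simultaneously for all parametrizations and state-dependent learning rates that give monotone rules. We know of no earlier bound of this kind.

Cover and Hellman [4] bound the performance of time-invariant bandit algorithms in terms of their number of memory states. Randomization is known to save memory in that theory [7]. Our chains have infinitely many states, and we use Doob's upcrossing inequality to show that regret on an easy instance plays the role of the number of states. The algorithm in our upper bound is mirror ascent with a constant step, an instance of the implicitly normalized forecaster of Audibert and Bubeck [2]. Its analysis uses a Lyapunov function, as in [5, 8, 12].

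### 1.2 Organization.

Section 2 gives a heuristic and states the results. Section 3 fixes notation and checks the examples. Section 4 proves the lower bound, Theorem 1. Section 5 proves the upper bound, Theorem 2, and the corollaries. Section 6 concludes. Theorem 3, on random rules, is proved in Appendix A.

## 2. Preliminaries.

We first explain why a trade-off should be expected, and then state our results.

### 2.1 Heuristic Motivation.

Rescale the state so that each play of the less likely arm moves it by about one unit. Suppose that on an easy instance the algorithm plays the worse arm $M(s)$ times in $s$ rounds. Then about $M(s)$ units separate the initial state from a region that takes at least $s$ rounds to leave.

Now let the gap be a small number $\Delta$. The rescaled state resembles a random walk with drift of order $\Delta$. It travels $M(s)$ units in the wrong direction with probability about $e^{-\Delta M(s)}$. This suggests regret of at least
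$$s\,e^{-\Delta M(s)}.$$
If $M(s)=O(\log s)$ and $\Delta$ is small, this is polynomial in $s$.

This argument is only a guide. A general monotone rule need not resemble a random walk in any coordinate, and for random rules the conclusion is false.

### 2.2 Algorithms and Main Results.

Let $r=(r_1,r_2)$ be the mean rewards. Let $p(t)$ be the probability of playing arm 1 at time $t$, with $p(0)=1/2$.

**Definition 1.** A *monotone rule* is a pair of non-decreasing maps $U,D:\mathcal S\to\mathcal S$, where $1/2\in\mathcal S\subset[0,1]$, such that $D(p)\le p\le U(p)$. Its update is
$$
p(t+1)=\begin{cases}U(p(t))&\text{if arm 1 is played and pays }1,\\ D(p(t))&\text{if arm 2 is played and pays }1,\\ p(t)&\text{otherwise.}\end{cases}
$$

We write $\mathcal Rg(T;r)$ for the regret and $\mathcal W(T)=\sup_r\mathcal Rg(T;r)$ for the worst-case regret. With $U^k$ and $D^k$ denoting iterates, define
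$$
M_1(s)=\sum_{k=0}^{s-1}\big(1-U^k(\tfrac12)\big),\qquad M_2(s)=\sum_{k=0}^{s-1}D^k(\tfrac12),\qquad M=M_1\vee M_2 .
$$
These measure exploration under the most favourable rewards. By Lemma 1 below, on every instance where arm $a$ is better,
$$
\mathcal Rg(s;r)\ge|r_1-r_2|\,M_a(s).\tag{1}
$$
Our hard instances are $r^+=(\frac12+\Delta,\frac12)$ and $r^-=(\frac12,\frac12+\Delta)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every monotone rule, every $\Delta\in(0,\frac14]$ and all integers $s,T$ with $1\le s\le\Delta T$,*
$$
\mathcal Rg(T;r^+)+\mathcal Rg(T;r^-)\ \ge\ c\,s\,e^{-C\Delta(M(s)+\log s)}.\tag{2}
$$
*Moreover, for all $T\ge2$ and $a\in\{1,2\}$,*
$$
\mathcal Rg(T;r^+)\cdot\mathcal Rg(T;r^-)\ \ge\ c\,\Delta^2T\,e^{-C\Delta(M_a(T)+\log T)}.\tag{3}
$$

For the upper bound, let $g:[0,\infty)\to[2,\infty)$ be concave and continuously differentiable, with $g(0)=2$ and $0<g'\le1/2$. Set $F(-y)=1-F(y)=1/g(y)$ for $y\ge0$. Let $I_a(t)$ indicate that arm $a$ is played at time $t$, and let $R_a(t)$ be its reward. Starting from $Y(0)=0$, the algorithm is
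$$
p(t)=F(Y(t)),\qquad Y(t+1)=Y(t)+\frac{I_1(t)R_1(t)}{p(t)}-\frac{I_2(t)R_2(t)}{1-p(t)}.\tag{4}
$$
Note that $F'(y)=g'(|y|)\,q^2$, where $q$ is the smaller of the two probabilities. So (4) is SAMBA with learning rate $\alpha=g'$, with each step integrated exactly.

**Theorem 2.** *The update (4) is a monotone rule. Let $m(y)=\int_0^y dz/g(z)$. Then $m(s)/2\le M(s)\le m(s)+1/2$. For every $T$ and every instance with gap $\Delta=|r_1-r_2|$,*
$$
\mathcal Rg(T;r)\ \le\ 4\,m(\Delta T)+2\int_0^{\Delta T}e^{-\Delta m(y)/6}\,dy.\tag{5}
$$

The two terms of (5) are the counterparts of (1) and (2). Together the theorems determine which growth rates are possible.

**Corollary 1.** *a) Suppose that, for some $b<1/2$, a monotone rule has regret $O(T^b)$ on every instance. Then, on every instance with $r_1\ne r_2$,*
$$\mathcal Rg(T;r)/\log T\longrightarrow\infty .$$
*b) Let $h$ be a positive function. Some monotone rule has regret $O(h(T))$ on every instance if and only if $h(T)/\log T\to\infty$.*

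They also determine the cost in the worst case.

**Corollary 2.** *Let $0<b<1$ and $k>1$.*

*a) If a monotone rule has regret $O(T^b)$ on the instances $(1,0)$ and $(0,1)$, then $\mathcal W(T)=\Omega(T^{1/(1+b)})$. If its regret on them is $O(\log^kT)$, then $\mathcal W(T)=\Omega(T/\log^kT)$.*

*b) Some monotone rule has regret $O(T^b)$ on every instance and $\mathcal W(T)=O(T^b+T^{1/(1+b)})$. Another has regret $O(\log^kT)$ on every instance and $\mathcal W(T)=O(T/\log^kT)$.*

In particular, the least worst-case exponent solves $b=1/(1+b)$, and so equals $(\sqrt5-1)/2$.

A *random monotone rule* uses a pair $(U_t,D_t)$ in round $t$. These pairs are i.i.d. monotone rules on a common state space, independent of everything else. The policy is still the only memory. We define $M_a(s)$ as before, using compositions of the random maps and taking expectations. The bound (1) still holds.

**Theorem 3.** *a) Some random monotone rule has regret $O(\log T)$ on every instance.*

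*b) There is an absolute constant $c>0$ such that every random monotone rule satisfies $\mathcal W(T)\ge cs$ whenever $T\ge8$ and $sM(s)\log T\le T$.*

So randomization overcomes Corollary 1, but it can improve on Corollary 2a) by at most a factor of order $\log T$.

**Discussion on Conditions.** Section 3.3 checks that two-arm SAMBA is monotone for $\alpha\le1/3$. It is also monotone under the cooling schedule $\alpha(p)=\beta/\log(e-\log p)$ with $\beta\le1/4$. This covers the values $\alpha=\beta=0.1$ selected in [5]. Corollary 1 shows that the diverging factor in Theorem 4 of [5] is necessary throughout the class.

Our bound also applies to additive constants. For the cooling schedule above, Theorem 2 of [5] bounds the two-arm regret by
$$\tfrac{2}{\beta\Delta}\log T\cdot\log(e+\log T)+Q+1,$$
where $Q$ is finite and depends on the instance. By (1), $M(s)=O(\log s\log\log s)$. Take $s=\lceil\exp\exp(c'/\Delta)\rceil$ and $T=\lceil s/\Delta\rceil$, with $c'=c'(\beta)$ small. For small $\Delta$ the right side of (2) is then at least $c\sqrt s$. So on $r^\pm$ the constant $Q$ is at least doubly exponential in $1/\Delta$.

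An algorithm that subtracts a constant baseline $b_0\in[0,1)$ from its reward makes no update when the reward is $b_0$. If its updates preserve order, then our lower bounds apply to it with rewards in $\{b_0,1\}$, with regret scaled by $1-b_0$. Rules that move after both possible rewards are not covered.

## 3. Model and Notation.

This section records the model, a coupling and the main examples.

### 3.1 Arms, Rewards and Regret.

The rewards $R_a(t)$, for $a\in\{1,2\}$ and $t\in\mathbb Z_+$, are independent Bernoulli variables with means $r_a$. Under a monotone rule, $p(t)$ is a Markov chain. From $x$ it applies $U$ with probability $r_1x$, applies $D$ with probability $r_2(1-x)$, and otherwise stays at $x$. We write $P$ for its transition operator and $\mathbb P_x$ for its law started from $x$. When $r_1\ge r_2$,
$$
\mathcal Rg(T;r)=(r_1-r_2)\sum_{t=0}^{T-1}\mathbb E[1-p(t)],
$$
and symmetrically when $r_2\ge r_1$. Exchanging the arms turns a monotone rule into a monotone rule, so each statement below has a mirror image.

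### 3.2 Monotone Coupling.

**Lemma 1.** *For a monotone rule, random or not, two chains started from $x\le x'$ can be coupled so that they stay in order. Also, (1) holds.*

*Proof.* In each round, give both chains the same maps and the same uniform variable $\omega\in[0,1]$. A chain at $x$ applies $U$ if $\omega<r_1x$ and applies $D$ if $\omega>1-r_2(1-x)$. Both thresholds increase with $x$. So the upper chain applies a map at least as high in the order $D\le\mathrm{id}\le U$. Each map is non-decreasing, so the order is preserved.

Let $x_0=1/2$ and $x_{t+1}=U_t(x_t)$, where $U_t=U$ for a deterministic rule. Since $p(t+1)\le U_t(p(t))$, induction gives $p(t)\le x_t$. This proves (1) for $a=1$, and the case $a=2$ is its mirror image. ∎

### 3.3 Examples.

Two-arm SAMBA with step size $\gamma(q)=\alpha(q)q^2$ has
$$U(p)=p+\gamma\big(p\wedge(1-p)\big)/p,\qquad D(p)=1-U(1-p).$$
On $p\le1/2$, the map $U$ is non-decreasing if $\gamma(q)/q$ is. On $p\ge1/2$, its derivative is at least $1-2\gamma'(q)-4\gamma(q)$, where $q=1-p$. We have $2\gamma'+4\gamma\le3\alpha$ for a constant rate, and $2\gamma'+4\gamma\le4\beta$ for the cooling schedule. This gives the ranges stated above.

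Softmax policy gradient with rate $\eta$ adds $2\eta(1-p)$ to the logit of $p$ when arm 1 pays. This is monotone for $\eta\le2$. The linear reward-inaction scheme, with $U(p)=p+\eta(1-p)$, is monotone for $\eta\le1$.

### 3.4 Additional Notation.

The letters $c,C$ denote positive absolute constants that may change from line to line. Note that $M_a(s)\ge1/2$ for $s\ge1$.

Given $T\ge2$, let $\lambda=1-1/T$. Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta=t)=\lambda^t/T$ for $t\in\mathbb Z_+$. Let $\mathcal F_t$ be generated by $\zeta\wedge t$ and the rounds before $t$.

We use Doob's upcrossing inequality [6, Chapter 4] in the following form. If $Z$ is a martingale with values in $[0,1]$ and $0\le v<v'$, then
$$
(v'-v)\,\mathbb E\big[\text{number of passages of $Z$ from }[0,v]\text{ to }[v',\infty)\big]\le\mathbb E[Z_0].\tag{6}
$$

## 4. Proof of Theorem 1.

The proof has four parts. Section 4.1 replaces the horizon by the geometric time $\zeta$. Section 4.2 bounds regret through the survival probabilities of excursions from $1/2$. Section 4.3 contains the main step, which shows that these probabilities cannot change quickly with $r$. Section 4.4 combines the results. Throughout, $r\in[\frac14,\frac34]^2$ and $T\ge2$.

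### 4.1 A Geometric Horizon.

**Lemma 2.** *For a monotone rule, random or not, if $r_2-r_1=\Delta>0$ then*
$$\mathcal Rg(T;r)\ge\frac{\Delta T}{12}\,\mathbb P\big(p(\zeta)\ge\tfrac12\big).$$

*Proof.* Let $f(t)=\mathbb P(p(t)\ge1/2)$ and $S=\sum_{t<T}f(t)$. The regret is at least $\Delta S/2$.

If $p(t)<1/2$ then, by Lemma 1, the chain after time $t$ is dominated by a new chain started from $1/2$. Hence $f(t+u)\le f(t)+f(u)$. Averaging over $t+u=T-1$ gives $f(T-1)\le2S/T$. It follows that
$$f(j(T-1)+u)\le 2jS/T+f(u).$$
We sum over $0\le u<T-1$ and $j\ge0$, using $\lambda^{T-1}\le1/2$. This gives
$$
T\,\mathbb P\big(p(\zeta)\ge\tfrac12\big)=\sum_{t\ge0}\lambda^tf(t)\le\sum_{j\ge0}2^{-j}(2j+1)S=6S.\qquad∎
$$

### 4.2 Excursions.

Define
$$\sigma=\min\{t\ge0:p(t)<\tfrac12\},\qquad V(x)=\mathbb P_x(\zeta<\sigma),\qquad V_1=V(\tfrac12).$$
Let $V_2$ be the mirror image of $V_1$. By Lemma 1, $V$ is non-decreasing. It vanishes below $1/2$, and
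$$
V(x)=1/T+\lambda PV(x)\quad\text{for }x\ge1/2.\tag{7}
$$
In particular $1/T\le V_a\le1$. Also,
$$
\mathbb E\big[\#\{t:t\le\zeta,\ t<\sigma\}\big]=\sum_{t\ge0}\lambda^t\,\mathbb P(t<\sigma)=TV_1.\tag{8}
$$

**Lemma 3.** *If $r_2-r_1=\Delta>0$ then*
$$\mathcal Rg(T;r)\ge\frac{\Delta T}{192}\cdot\frac{V_1}{V_1+V_2}.$$

*Proof.* Divide time into alternating upper and lower excursions, beginning with an upper one at time $0$. An upper excursion lasts until $p<1/2$, and a lower one lasts until $p>1/2$.

Since $U$ is non-decreasing, every upper excursion starts in $[\frac12,U(\frac12)]$. By (7),
$$V_1\ge\tfrac12\lambda r_1V(U(\tfrac12))\ge V(U(\tfrac12))/16.$$
So, given that an upper excursion starts by time $\zeta$, it contains $\zeta$ with probability between $V_1$ and $16V_1$. The same holds for lower excursions and $V_2$.

Let $N_1\ge N_2$ be the expected numbers of upper and lower excursions that start by time $\zeta$. Exactly one excursion contains $\zeta$, so $1\le16N_1(V_1+V_2)$. Therefore
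$$\mathbb P\big(p(\zeta)\ge\tfrac12\big)\ge N_1V_1\ge\frac{V_1}{16(V_1+V_2)}.$$
Lemma 2 completes the proof. ∎

### 4.3 Sensitivity to the Mean Rewards.

We express the derivative of $V_1$ as the expected total decrease of a martingale. We then bound this decrease by counting level crossings.

**Proposition 1.** *For every integer $s\ge1$ and all $a,i\in\{1,2\}$,*
$$
\Big|\frac{\partial\log V_a}{\partial r_i}\Big|\le C\Big(M_a(s)+\log T+\sqrt{TM_a(s)/s}\Big).
$$

*Proof.* By symmetry we take $a=1$. Let $Z_t=\mathbb P(\zeta<\sigma\mid\mathcal F_t)$. This martingale starts from $V_1$ and equals $V(p(t))$ for $t\le\zeta\wedge\sigma$. Afterwards it equals $\mathbb I[\zeta<\sigma]$. It can decrease only in a round $t<\zeta\wedge\sigma$ in which $D$ is applied. We call such a round a *drop*.

*Step 1: the derivatives.* The operator $P$ is affine in $r$, and $\lambda<1$. So the solution of (7) is differentiable in $r$ in the supremum norm. For $x\ge1/2$,
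$$
\begin{aligned}
\partial_{r_1}V(x)&=\lambda P\partial_{r_1}V(x)+\lambda x\,[V(U(x))-V(x)],\\
\partial_{r_2}V(x)&=\lambda P\partial_{r_2}V(x)-\lambda(1-x)[V(x)-V(D(x))].
\end{aligned}
$$
Equation (7) and $V\le1$ give $PV(x)\le V(x)$. That is,
$$r_1x[V(U(x))-V(x)]\le r_2(1-x)[V(x)-V(D(x))].$$
Iterating the two derivative equations, we obtain
$$
0\le r_1\partial_{r_1}V_1\le-r_2\partial_{r_2}V_1=\mathbb E\sum_{\text{drops }t}(Z_t-Z_{t+1}).\tag{9}
$$
Write $x_k=U^k(1/2)$. We split the drops according to whether $p(t)>x_s$.

*Step 2: drops from above $x_s$.* The sequence $x_k$ is non-decreasing, so $1-x_s\le M_1(s)/s$. By (8), the expected number of these drops is at most $TV_1M_1(s)/s$. Martingale increments are orthogonal, so
$$\mathbb E\sum_t(Z_{t+1}-Z_t)^2\le\mathbb E[Z_\infty^2]=V_1.$$
By the Cauchy–Schwarz inequality, these drops contribute at most $V_1\sqrt{TM_1(s)/s}$ to (9).

*Step 3: levels.* Each term $1-x_k$ is at most $1/2$. Group the terms with $k<s$ consecutively, closing a group once its sum reaches $1$. This gives $0=k_0<\dots<k_K=s$, with $K\le M_1(s)+1$ and
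$$\sum_{k_j\le k<k_{j+1}}(1-x_k)\le3/2.$$
Set $v_j=V(x_{k_j})$ for $j\le K$, and $v_j=v_K$ for $j>K$.

Suppose that the chain is at $x\ge x_k$. The next non-zero reward comes from arm 1 with probability
$$\frac{r_1x}{r_1x+r_2(1-x)}\ge\frac1{1+6(1-x_k)}\ge e^{-6(1-x_k)},$$
and the chain is then at or above $x_{k+1}$. Let $\theta=e^{-9}$. It follows that, whenever $Z_t>v_j$, the martingale reaches $[v_{j+i},1]$ before it next decreases with conditional probability at least $\theta^i$. If $\zeta$ occurs first then $Z$ jumps to $1$, which only helps.

*Step 4: the remaining drops.* These have $Z_t\le v_K$. Their contribution to (9) is at most
$$
\int_0^{v_K}\mathbb E\big[\#\{t:Z_{t+1}\le v<Z_t\}\big]\,dv.\tag{10}
$$
If $v<v_0=V_1$, then $Z\le v$ only after absorption at $0$. So this part of the integral is at most $V_1$.

If $v\ge v_0$, then each downward crossing of $v$ follows its own upward crossing. So the integrand is at most
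$$n(v):=\mathbb E\big[\#\{t:Z_t\le v<Z_{t+1}\}\big].$$
Let $v\in[v_j,v_{j+1})$ and $i\ge1$. By Step 3, each upward crossing of $v$ extends to an upcrossing of $[v,v_{j+i}]$ with conditional probability at least $\theta^i$. Distinct crossings give distinct upcrossings. Hence (6) gives
$$n(v)\,\theta^i(v_{j+i}-v)\le V_1.$$
Also $n(v)\le TV_1$ by (8). We multiply the $i$th inequality by $2^{-i}$ and sum. With $\mu=\theta/2$, we obtain
$$
n(v)\le\frac{2V_1}{\phi_j(v)},\qquad\text{where}\quad\phi_j(v):=\frac1T+\sum_{i\ge1}\mu^i(v_{j+i}-v).
$$

Put $e_j=\phi_j(v_j)$. The function $\phi_j$ is affine with slope $-\mu/(1-\mu)$, and
$$\phi_j(v_{j+1})=\tfrac1T+\mu\big(e_{j+1}-\tfrac1T\big)\ge\mu e_{j+1}.$$
Therefore
$$
\int_{v_j}^{v_{j+1}}n(v)\,dv\le\frac{2V_1}{\mu}\log\frac{e_j}{\mu e_{j+1}}.
$$
These bounds telescope over $j<K$. Since $e_0\le1$ and $e_K=1/T$, the integral (10) is at most
$$V_1+\frac{2V_1}{\mu}\big(K\log(1/\mu)+\log T\big)\le CV_1\big(M_1(s)+\log T\big).$$
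Adding the bound of Step 2 and dividing (9) by $V_1$ proves the proposition. ∎

### 4.4 Regret Bounds.

*Proof of Theorem 1.* Let $V_a^\pm$ be the value of $V_a$ at $r^\pm$. We integrate Proposition 1 along the segment from $r^-$ to $r^+$. This gives
$$
|\log(V_a^+/V_a^-)|\le L_a:=C\Delta\Big(M_a(s)+\log T+\sqrt{TM_a(s)/s}\Big).
$$
By Lemma 3 and its mirror image,
$$
\mathcal Rg(T;r^-)\ge\frac{\Delta T}{192}\frac{V_1^-}{V_1^-+V_2^-},\qquad
\mathcal Rg(T;r^+)\ge\frac{\Delta T}{192}\frac{V_2^+}{V_1^++V_2^+}.\tag{11}
$$

Let $L=L_1\vee L_2$. Then $V_1^-/(V_1^-+V_2^-)\ge e^{-2L}V_1^+/(V_1^++V_2^+)$. So the two regrets sum to at least $\Delta Te^{-2L}/192$. Regret is non-decreasing in $T$, so for (2) we may take $T=\lceil s/\Delta\rceil\le2s/\Delta$. Then
$$\Delta\log T\le\Delta\log s+1,\qquad \Delta\sqrt{TM(s)/s}\le\sqrt{2\Delta M(s)}\le1+\Delta M(s),$$
and (2) follows.

For (3), take $s=T$ in the definition of $L_1$, so that $L_1\le C\Delta(M_1(T)+\log T)$. Since $1/T\le V_a^\pm\le1$,
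$$\frac{V_1^-}{V_1^-+V_2^-}\ge\frac{V_1^-}{2},\qquad\frac{V_2^+}{V_1^++V_2^+}\ge\frac1{2TV_1^+}.$$
Multiplying the bounds in (11) gives (3) for $a=1$. The case $a=2$ is its mirror image. ∎

## 5. Proof of Theorem 2.

We construct a concave function of $Y$ whose drift is at least half the regret in each round. We then deduce the corollaries.

*Proof of Theorem 2.* The map $y\mapsto y+1/F(y)$ has derivative $1-F'/F^2\ge1-g'(|y|)>0$. So $U$ is increasing on $\mathcal S=F(\mathbb R)$, and by symmetry so is $D$.

From $y\ge0$, an application of $U$ adds between $1$ and $2$ to $y$. Hence
$$\sum_{k<s}1/g(2k)\le M(s)\le\sum_{k<s}1/g(k).$$
Comparing these sums with integrals gives the stated bounds on $M$.

Assume that $r_1-r_2=\Delta>0$, and let $\kappa=\Delta/6$. Define $w(y)=1$ for $y\le0$, and
$$
w(y)=e^{-\kappa m(y)}\vee\frac2{g(y)}\quad\text{for }y\ge0.
$$
Then $w$ is non-increasing and $w\ge1-F$. So $B(y)=\int_0^yw(z)\,dz$ is concave. We claim that
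$$
|(\log w)'(y)|\le\kappa/g(|y|)\quad\text{for almost every }y.\tag{12}
$$
This is clear for $y<0$ and on the exponential branch. Suppose instead that $2/g(y)>e^{-\kappa m(y)}$. Since $g'$ is non-increasing,
$$g'(y)\,m(y)\le\int_0^y\frac{g'(z)}{g(z)}\,dz=\log\frac{g(y)}2<\kappa m(y).$$
Thus $g'(y)<\kappa$, which proves (12).

Condition on $Y(t)=y$, and put $G=g(|y|)$ and $\xi=Y(t+1)-y$. Then
$$|\xi|\le G,\qquad\mathbb E[\xi]=\Delta,\qquad\mathbb E[\xi^2]\le2G.$$
If $|z-y|\le G$ then $g(|z|)\ge G/2$, because $g'\le1/2$. By (12), $|w'(z)|\le2\kappa e^{2\kappa}w(y)/G$ for almost every such $z$. Taylor's formula gives
$$
\mathbb E[B(y+\xi)]-B(y)\ge w(y)\big(\Delta-2\kappa e^{2\kappa}\big)\ge\frac\Delta2\big(1-F(y)\big).
$$
We sum over $t<T$ and apply Jensen's inequality, noting that $\mathbb E[Y(T)]=\Delta T$. This gives
$$\mathcal Rg(T;r)\le2\,\mathbb E[B(Y(T))]\le2B(\Delta T).$$
Bounding the maximum in $w$ by a sum gives (5). ∎

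*Proof of Corollary 1.* a) Suppose that $\mathcal Rg(T;r)=O(\log T)$ along an unbounded sequence of horizons, and that arm $a$ is better under $r$. By (1), $M_a(T)\le K\log T$ along this sequence, for some $K$. The right side of (3) is then at least $c\Delta^2T^{1-C\Delta(K+1)}$. The left side is $O(T^{2b})$, which is a contradiction for small $\Delta$.

b) Suppose that a rule has regret $O(h(T))$ on every instance, and that $h(T)=O(\log T)$ along an unbounded sequence. The same argument gives a contradiction, since the left side of (3) is $O(\log^2T)$ along that sequence.

Conversely, let $h(T)/\log T\to\infty$. Choose $g'$ decreasing to zero so slowly that $1/g'(T)\le h(T)/\log T$ for large $T$. For $y\le T$ we have $g(y)\ge2+g'(T)y$. Hence $m(T)\le\log(1+T)/g'(T)=O(h(T))$. Also $g(y)=o(y)$, so $m(y)/\log y\to\infty$. The integral in (5) is therefore bounded in $T$ for each $\Delta>0$. ∎

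*Proof of Corollary 2.* a) Taking $\Delta=s/T$ in (2) shows that
$$\mathcal W(T)\ge cs\quad\text{whenever}\quad s\,(4+M(s)+\log s)\le T.$$
By (1), we may take $s$ of order $T^{1/(1+b)}$ in the first case and $T/\log^kT$ in the second.

b) For any $s>0$, the integral in (5) is at most $s+\Delta Te^{-\Delta m(s)/6}\le s+3T/m(s)$. Hence
$$\mathcal W(T)\le4m(T)+2s+6T/m(s).$$
For the first rule take $g(y)=2(1+y/4)^{1-b}$, so that $m(y)\asymp y^b$, and $s=T^{1/(1+b)}$. For the second take $g'(y)=\frac12\log^{1-k}(e+y)$, so that $m(y)\asymp\log^ky$, and $s=\sqrt T$. In both cases the integral in (5) is bounded in $T$ on each instance. ∎

## 6. Conclusion.

For a monotone rule, the rate at which exploration stops on an easy instance limits its regret on hard instances. This rules out consistency with logarithmic regret and fixes the trade-off with worst-case regret. The SAMBA step, integrated exactly and with a suitable state-dependent learning rate, attains this trade-off. Randomizing the update restores logarithmic regret but leaves the worst-case exponents unchanged.

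Our results concern two arms, so the lower bounds apply to any method whose two-arm version is monotone. With three or more arms the policy has further coordinates, which might store information about elapsed time. We do not know the trade-off in that setting, or for rules that also move after a zero reward.

## Appendix A. Proof of Theorem 3.

### A.1 A Random Rule with Logarithmic Regret.

We arrange the states in blocks, and exploration halves from one block to the next. A few blocks are very long, which makes the chain sensitive to small gaps. Occasional random jumps carry it outwards through these blocks quickly.

**Blocks.** For $k\ge1$, let $n_k$ be the largest power of $2$ dividing $k$. Put $z_0=0$ and $z_k=n_1+\dots+n_k$. Block $k$ is $\{z_{k-1}+1,\dots,z_k\}$, and block $0$ is $\{0\}$. We call $z_1,z_2,\dots$ *gates*.

At most $K2^{-j}$ integers $k\le K$ have $n_k=2^j$. So
$$
\sum_{k\le K}n_k^{3/4}\le K\sum_{j\ge0}2^{-j/4}\le7K.\tag{13}
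$$
Among any $2^j$ consecutive values of $k$, exactly $2^{j-1-l}$ have $n_k=2^l$, for each $l<j$. These blocks therefore have total length at least $j2^{j-1}$. Hence, for every $j\ge1$,
$$
\text{any $L$ consecutive integers contain at most }2L/j+2^j+1\text{ gates.}\tag{14}
$$

**The rule.** Choose a strictly increasing $\pi:\mathbb Z\to(0,1)$ such that $\pi(-i)=1-\pi(i)$ and
$$2^{-k-1}\le1-\pi(i)<2^{-k}\quad\text{for $i$ in block }k.$$
We identify the integer $i$ with the state $p=\pi(i)$. Set
$$w_k=2^{-k-2},\qquad\epsilon_k=n_k^{-1/2},\qquad\eta=e^{-16}.$$
Let $\eta_i=\eta$ if $i$ is a gate, and let $\eta_i=1$ for all other integers. The random map $U$ is of one of two types, each with probability $1/2$.

- *Step.* $U(i)=i+\xi_i$. The $\xi_i$ are independent Bernoulli variables with means $2w_k\eta_i/\pi(i)\le1$, where $k$ is the block of $|i|$.
- *Jump.* Each block $k\ge1$ is mapped entirely to $z_k$ with probability $2w_k\epsilon_k$, independently. All other states are fixed.

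Let $D(i)=-U(-i)$. Every realization of $(U,D)$ is a monotone rule.

From a state $i$ in block $k$, the chain steps to $i+1$ with probability $r_1w_k\eta_i$ and to $i-1$ with probability $r_2w_k$. For $k\ge1$ it also jumps to $z_k$ with probability $r_1\pi(i)w_k\epsilon_k$. On the negative integers the transitions are reflected, with $r_1$ and $r_2$ exchanged.

By symmetry we assume that $r_1>r_2$. The constants $c_r,C_r$ depend only on $r$.

**Lemma 4.** *The expected total time spent at $0$ is finite. The expected total time spent in block $k\ge1$ is at most $C_r2^k\sqrt{n_k}$.*

*Proof.* Fix $i\ge0$, and for $l\ge i$ define
$$H(l)=\sum_{u\ge l}\ \prod_{v=i+1}^{u}\frac{r_2}{r_1\eta_v}.$$
Choose $j$ with $(r_2/r_1)\eta^{-2/j}<1$. By (14), $H(i)\le1/c_r$ uniformly in $i$.

Above $i$, the steps give $H$ zero drift, and jumps cannot increase it. By optional stopping, the chain started from $i+1$ reaches $i$ with probability at most
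$$H(i+1)/H(i)=1-1/H(i)\le1-c_r.$$
So the expected number of steps from $i$ to $i+1$ is at most $1/c_r$. If $i$ is in block $k$, the expected time at $i$ is therefore at most $1/(c_rr_1w_k\eta)$. This deals with $0$ and with the gates.

It follows that the expected number of steps from $z_k$ to $z_k-1$ is at most $1/(c_r\eta)$. Such a step must occur between any two jumps made from the other states of block $k$. In those states a jump has probability at least $r_1w_k\epsilon_k/2$. So the expected time spent in them is at most $C_r/(w_k\epsilon_k)$. ∎

**Lemma 5.** *The expected time to reach $0$ from $-1$ is finite.*

*Proof.* Let $\mu_k=2n_k^{-1/4}\le2$ and $G_k=(1+\mu_k)^{n_k}\le\exp(2n_k^{3/4})$. Define
$$A_k=\sum_{j\ge k}2\cdot4^j\,\eta^{j-k}\,G_{k+1}\cdots G_j .$$
The series converges by (13), because $4\eta e^{14}<1$. It satisfies $A_k=2\cdot4^k+\eta G_{k+1}A_{k+1}$.

Define $\Lambda$ by $\Lambda(0)=0$ and
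$$\delta_i:=\Lambda(i)-\Lambda(i-1)=A_k(1+\mu_k)^{z_k-i}\quad\text{for $i$ in block }k\ge1.$$
We claim that
$$
\delta_i-\eta_i\delta_{i+1}-\epsilon_k\big(\Lambda(z_k)-\Lambda(i)\big)\ge2^k.\tag{15}
$$
At $i=z_k$, the left side is at least $A_k-\eta G_{k+1}A_{k+1}=2\cdot4^k$. At the other states of the block,
$$\delta_i-\delta_{i+1}=\mu_k\delta_{i+1},\qquad\Lambda(z_k)-\Lambda(i)\le\frac{1+\mu_k}{\mu_k}\,\delta_{i+1}\le\frac{3\delta_{i+1}}{\mu_k}.$$
Since $\epsilon_k=\mu_k^2/4$, the left side is at least $\mu_kA_k/4\ge4^kn_k^{-1/4}\ge2^k$. This proves (15).

Since $r_2<r_1$, (15) shows that $\Lambda(|\cdot|)$ has drift at most $-r_1w_k2^k=-r_1/4$ at every negative state. By optional stopping, the expected time to reach $0$ from $-1$ is at most $4\Lambda(1)/r_1$. ∎

*Proof of Theorem 3a).* The chain enters the negative integers only by a step from $0$ to $-1$. By Lemmas 4 and 5, its expected total time in states $i\le0$ is finite.

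A round in block $k$ has regret at most $2^{-k}$. So the blocks with $k>\log_2T$ contribute at most $1$ by time $T$. By Lemma 4 and (13), the other blocks contribute at most
$$C_r\sum_{k\le\log_2T}\sqrt{n_k}\le7C_r\log_2T.\qquad∎$$

### A.2 The Lower Bound for Random Rules.

The levels used in Proposition 1 are no longer available, because the orbit of $U$ is random. We replace them by a potential function, at the cost of a logarithm.

*Proof of Theorem 3b).* Write $M=M(s)$. The hypotheses imply that $s\le T$. Let $r\in[\frac14,\frac34]^2$. In this proof we put
$$V(x)=\mathbb P_x\big(p(\zeta)\ge\tfrac12\big),\qquad Z_t=\mathbb P\big(p(\zeta)\ge\tfrac12\mid\mathcal F_t\big).$$
The function $V$ is non-decreasing, and $Z_t=V(p(t))$ for $t\le\zeta$. Also, $V(x)=\mathbb I[x\ge\frac12]/T+\lambda PV(x)$. Differentiating as in Step 1 of Proposition 1 gives
$$
|\partial_{r_i}V(\tfrac12)|\le4\,\mathbb E\sum_{t<\zeta}|Z_{t+1}-Z_t|.\tag{16}
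$$

The same equation gives $|\lambda(PV-V)|\le1/T$, and $\mathbb E[\zeta+1]=T$. So, over the rounds $t<\zeta$ spent in any fixed set of states, the expected increase and the expected decrease of $Z$ differ by at most $1$. It suffices to bound either one. We treat the states $x\ge1/2$, as the others are their mirror image.

Let $\kappa=2M/s\ge1/T$. As in Step 2 of Proposition 1, the expected decrease from states with $1-x\le\kappa$ is at most $\sqrt{\kappa T}$. It remains to bound the expected increase from
$$\mathcal I=\{x\ge1/2:1-x>\kappa\}.$$

*A potential.* Let $x_{k+1}=U_k(x_k)$. For $x\ge1/2$, define
$$
\psi_0(x)=\mathbb E\Big[\sum_{k\ge0}(1-x_k)\,\mathbb I[x_k\in\mathcal I]\ \Big|\ x_0=x\Big],\qquad\psi(x)=\psi_0(x)+\mathbb I[x\in\mathcal I].
$$
Both functions are non-increasing. From any $x_0\ge1/2$, the first $s$ terms of the sum have total expectation at most $M$. Also $\mathbb E[1-x_s]\le M/s$, so Markov's inequality gives $\mathbb P(x_s\in\mathcal I)\le1/2$. The sequence $x_k$ never returns to $\mathcal I$ after leaving it. Hence $\psi\le1+2M$.

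*Runs.* A run starts at the first time $t\le\zeta$, after the previous run has ended, at which $p(t)\in\mathcal I$. It ends at the first time $t'\ge t$ at which $p(t')\notin\mathcal I$, or $t'=\zeta$, or $D_{t'}$ is applied. Write $x=p(t)$ and $x'=p(t')$. The chain does not decrease between $t$ and $t'$. Every increase from $\mathcal I$ in a round before $\zeta$ belongs to a run.

Suppose that a run is at a state $p\in\mathcal I$. It ends in this round with probability at most $1/T+(1-p)\le2(1-p)$. Since $\psi_0(p)-\mathbb E[\psi_0(U(p))]=1-p$, the expected decrease of $\psi_0$ along the run in this round is
$$\lambda r_1p(1-p)\ge(1-p)/16.$$
So the expected decrease of $\psi_0$ over the run is at least $\mathbb P(x'\in\mathcal I)/32$. If $x'\notin\mathcal I$, the indicator in $\psi$ decreases by $1$. Hence, conditionally on the history at the start of the run,
$$\mathbb E[\psi(x)-\psi(x')]\ge1/32.$$

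Both $V(x')-V(x)$ and $\psi(x)-\psi(x')$ are non-decreasing functions of $x'$. By Chebyshev's association inequality, they are non-negatively correlated given this history. Therefore
$$
\begin{aligned}
\mathbb E\sum_{\text{runs}}[V(x')-V(x)]&\le32\,\mathbb E\sum_{\text{runs}}[V(x')-V(x)]\,[\psi(x)-\psi(x')]\\
&=32\int_0^{1+2M}\mathbb E\sum_{\text{runs}}[V(x')-V(x)]\,\mathbb I[\psi(x')\le u<\psi(x)]\,du .
\end{aligned}
$$

Fix $u$. Since $V$ and $\psi$ are monotone, there is a deterministic $v$ with $V(x)\le v\le V(x')$ for every run counted in the integrand. If such a run has $V(x')-V(x)>\ell$, then it is an upcrossing by $Z$ of $[v-\ell/2,v]$ or of $[v,v+\ell/2]$. By (6), the expected number of these runs is at most $4/\ell$. It is also at most $\mathbb E[\zeta+1]=T$. So the integrand is at most
$$\int_0^1\big(T\wedge(4/\ell)\big)\,d\ell\le4\log T.$$

*The regret bound.* We collect these estimates in (16). Since $sM\log T\le T$,
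$$|\partial_{r_i}V(\tfrac12)|\le C\big(M\log T+\sqrt{TM/s}\big)\le CT/s.$$
Take $\Delta=cs/T$ with $c$ small, and let $V^\pm$ be the value of $V(\frac12)$ at $r^\pm$. Then $|V^+-V^-|\le1/2$. By Lemma 2 and its mirror image,
$$
\mathcal Rg(T;r^-)+\mathcal Rg(T;r^+)\ge\frac{\Delta T}{12}\big(V^-+1-V^+\big)\ge\frac{cs}{24}.\qquad∎
$$
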